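# Exact learning rates of support vector machines regression with $l^1$-regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Support vector machines regression (SVMR) with $l^1$-regularizer fits a kernel expansion centered at the sample points and penalizes the $l^1$-norm of its coefficients. We determine the exact worst-case learning rate of this algorithm under the assumptions of Tong, Chen and Yang. The rate has three regimes, contains no logarithm of the sample size, and is faster than their rate for all values of the parameters. A matching lower bound holds for all regularization parameters simultaneously. We also find the minimax rate and show that the algorithm attains it in exactly one of the three regimes.

*Keywords:* Support vector machines regression; Coefficient regularization; Learning rate; Hypothesis error; Lower bound

## 1. Introduction

Let $X\subset\mathbb R^n$ be compact and let $Y=[-M,M]$. A Borel probability measure $\rho$ on $Z=X\times Y$, with marginal $\rho_X$, is observed through an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$. In SVMR a prediction $t$ of the output $y$ is charged the $\varepsilon$-insensitive loss $V(y,t)=(|y-t|-\varepsilon)_+$, where $\varepsilon\ge0$. The expected and empirical risks are

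$$\mathcal E(f)=\int_Z V(y,f(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_i,f(x_i)).$$

We fix a minimizer $f^*$ of $\mathcal E$ over the measurable functions with $|f^*|\le \bar M:=M+\varepsilon$. One exists by [10, Theorem 4.1].

Let $K$ be a Mercer kernel on $X$, let $K_x=K(x,\cdot)$, and let $(\mathcal H_K,\|\cdot\|_K)$ be the reproducing kernel Hilbert space (RKHS) of $K$.

**Definition 1.1.** Let $\mathcal H_{K,\mathbf z}$ be the span of $K_{x_1},\dots,K_{x_m}$, and let $\Omega_{\mathbf z}(f)=\inf\{\sum_i|a_i|:f=\sum_ia_iK_{x_i}\}$. For $\lambda>0$, SVMR with $l^1$-regularizer returns any

$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_{K,\mathbf z}}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\}.\tag{1.1}$$

We study the excess risk $\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)$, where $\pi$ truncates function values to $[-\bar M,\bar M]$.

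Tong, Chen and Yang [11], building on Wu and Zhou [16] and Xiao and Zhou [17], analyzed (1.1) under five assumptions, which are recalled in Sections 2–4. These involve an approximation exponent $\beta$, a covering exponent $\alpha$ of $X$, a Hölder exponent $\gamma$ of $K$, a lower mass exponent $\tau$ of $\rho_X$, and a variance exponent $s$. Up to logarithms, their rate is $m^{-\theta_0}$ with

$$\theta_0=\min\Big\{\frac{\gamma\beta}{\tau},\ \frac{\gamma\beta}{\alpha+\gamma+(3-s)\gamma\beta+\alpha\beta}\Big\}.$$

They control the error caused by the sample dependence of $\mathcal H_{K,\mathbf z}$ by moving each kernel center to a nearby sample point. In [12] they use instead a stepping stone through classical SVMR, a device that goes back to [15]; see [4] for least squares.

For the least square loss, Shi, Feng and Zhou [6] and Shi, Huang, Feng and Suykens [7] obtained better rates from $l^2$-empirical covering numbers. Song and Zhang [8] removed the hypothesis error for special kernels that obey a linear representer theorem. Oracle inequalities over a fixed Banach space, where this error does not arise, are given in [5]. To our knowledge the true rate of (1.1) under the assumptions of [11] has not been determined.

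In this paper we determine it. Put

$$p=\frac{\alpha}{\alpha+\gamma},\qquad q=(2-s)\Big(1-\frac p2\Big),\qquad\omega=\frac\gamma\tau,\qquad \theta_*=\frac{\beta}{q\beta+p},$$

and

$$\theta=\begin{cases}\theta_*,&\text{if }\omega(q\beta+p)\ge1\quad\text{(regime I)},\\[2mm]
\dfrac{\beta(1+p\omega)}{q\beta+2p},&\text{if }\omega(q\beta+p)<1\le q\beta(1+\omega)+p(2+\omega)\quad\text{(regime II)},\\[3mm]
\dfrac{\beta(1+\omega)}{q\beta(1+\omega)+p(2+\omega)},&\text{if }q\beta(1+\omega)+p(2+\omega)<1\quad\text{(regime III)}.\end{cases}\tag{1.2}$$

We prove that (1.1) converges at the rate $m^{-\theta}$, and that no choice of $\lambda$ does better in the worst case. The minimax rate is $m^{-\theta_*}$, so (1.1) is minimax optimal exactly in regime I.

For example, let $\alpha=\tau=n$ and $\gamma=\beta=s=1$. Then $\theta_0=1/(2n+3)$, whereas $\theta=4/5$ for $n=1$ and $\theta=(2n+4)/(5n+2)>2/5$ for $n\ge2$.

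Two ideas give the upper bound. First, we move the centers to the sample, and then apply a stepping stone only to the remainder, which is small in $\mathcal H_K$. Second, we estimate the uniform covering numbers of the $l^1$-ball by factoring through $\mathcal H_K$. The lower bound uses kernels whose useful centers are unlikely to be sampled.

Section 2 contains the error decomposition. Sections 3 and 4 treat the hypothesis error and the sample error. The learning rates are derived in Section 5, and their optimality is proved in Section 6.

## 2. Preliminaries

Let $\kappa=\sup_xK(x,x)$. We write $\mathbb E$ for expectation and $\mathbb E_{\mathbf z}$ for the sample mean. In Sections 2–5, $C$ denotes constants that depend only on $M,\varepsilon,\kappa$ and on the exponents and constants in the assumptions.

The loss is $1$-Lipschitz in its second argument, and

$$V(y,f(x))=V(y,\pi(f)(x))+(|f(x)|-\bar M)_+,\qquad (x,y)\in Z.\tag{2.1}$$

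As in [11,16], approximation is measured in a space that does not depend on the sample.

**Definition 2.1.** The space $\mathcal H$ consists of the functions $f=\sum_{j\ge1}a_jK_{u_j}$ with $u_j\in X$ and $\sum_j|a_j|<\infty$. The norm $\|f\|$ is the infimum of $\sum_j|a_j|$ over these representations. We set $\mathcal B_R=\{f\in\mathcal H:\|f\|\le R\}$.

Such a series converges in $\mathcal H_K$, and $\|f\|_K^2=\sum_ja_jf(u_j)$. Therefore

$$\|f\|_\infty\le\kappa\|f\|,\qquad\|f\|_K^2\le\|f\|_\infty\|f\|.\tag{2.2}$$

Also $\|f\|\le\Omega_{\mathbf z}(f)$ on $\mathcal H_{K,\mathbf z}$.

**Definition 2.2.** The target $f^*$ has approximation exponent $\beta\in(0,1]$ if

$$D(\lambda):=\inf_{f\in\mathcal H}\{\mathcal E(f)-\mathcal E(f^*)+\lambda\|f\|\}\le c_\beta\lambda^\beta,\qquad\forall\lambda>0.\tag{2.3}$$

The three regimes come from the continuous increasing function

$$\psi(\sigma)=\begin{cases}\sigma,&0\le\sigma\le\omega,\\2\sigma-\omega,&\omega\le\sigma\le1+\omega,\\ \frac{2+\omega}{1+\omega}\,\sigma,&\sigma\ge1+\omega.\end{cases}$$

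Indeed, (1.2) says that $\theta$ is the unique solution of

$$q\theta+p\,\psi(\theta/\beta)=1.\tag{2.4}$$

Regime I means $\theta\le\beta\omega$, and regime III means $\theta>\beta(1+\omega)$. Since $\sigma\le\psi(\sigma)\le2\sigma$ and $p+q=2-s+sp/2$, we have

$$\frac{\beta}{q\beta+2p}\le\theta\le\theta_*\le\frac1{2-s},$$

and $\theta=\theta_*$ only in regime I.

For a trial exponent $0<\vartheta\le\theta_*$ we use the notation

$$h=m^{-\vartheta},\qquad\sigma=\vartheta/\beta,\qquad\mu=m^{-\sigma}=h^{1/\beta},\qquad\lambda=(mh^q)^{-1/p}.\tag{2.5}$$

Note that $mh\ge mh^{2-s}\ge1$. We apply (2.3) at the level $\mu$ rather than $\lambda$, and fix $f_\mu=\sum_jb_jK_{u_j}$ with

$$\mathcal E(f_\mu)-\mathcal E(f^*)+\mu\sum_j|b_j|\le2c_\beta h.\tag{2.6}$$

Finally, let $g_f(x,y)=V(y,\pi(f)(x))-V(y,f^*(x))$, so that $\mathbb Eg_f=\mathcal E(\pi(f))-\mathcal E(f^*)\ge0$.

**Proposition 2.1.** *Define*

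$$S_1=(\mathbb E-\mathbb E_{\mathbf z})g_{f_{\mathbf z,\lambda}},\qquad S_2=\mathcal E_{\mathbf z}(f_\mu)-\mathcal E_{\mathbf z}(f^*),$$

$$P=\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})+\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})-\mathcal E_{\mathbf z}(f_\mu).$$

*Then*

$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)+\lambda\|f_{\mathbf z,\lambda}\|\le S_1+S_2+P.$$

**Proof.** The right side minus the left side is

$$\{\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})-\mathcal E_{\mathbf z}(\pi(f_{\mathbf z,\lambda}))\}+\lambda\{\Omega_{\mathbf z}(f_{\mathbf z,\lambda})-\|f_{\mathbf z,\lambda}\|\},$$

and both terms are nonnegative. □

We call $P$ the hypothesis error and $S_1+S_2$ the sample error.

## 3. Hypothesis error

**Definition 3.1.** The kernel $K$ has Hölder exponent $\gamma\in(0,2]$ if

$$\|K_u-K_{u'}\|_K^2\le c_\gamma|u-u'|^\gamma,\qquad\forall u,u'\in X.\tag{3.1}$$

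The assumption in [11] is that $\gamma\le1$ and

$$|K(x,u)-K(x,u')|\le c'_\gamma|u-u'|^\gamma,\qquad\forall x,u,u'\in X.\tag{3.2}$$

It implies (3.1) with $c_\gamma=2c_\gamma'$. Our upper bounds need only (3.1), while the examples of Section 6 satisfy (3.2).

**Definition 3.2.** The marginal $\rho_X$ satisfies condition $L_\tau$ if the open balls of $X$ obey

$$\rho_X(B(x,r))\ge c_\tau r^\tau,\qquad\forall x\in X,\ 0<r\le1.\tag{3.3}$$

We also allow $\tau=\infty$. This means that nothing is assumed about $\rho_X$, and then $\omega=0$.

The first lemma is a form of the stepping stone argument of [4,12,15].

**Lemma 3.1.** *For every sample, every $\lambda>0$, and all $f\in\mathcal H_K$ and $f_0\in\mathcal H_{K,\mathbf z}$,*

$$\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})+\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f_0)+\sqrt\lambda\,\|f-f_0\|_K.$$

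**Proof.** Let $g=f-f_0$ and $G=(K(x_i,x_j))_{i,j}$. Put $a=(G+m\lambda I)^{-1}(g(x_i))_i$ and $f_a=\sum_ia_iK_{x_i}$. Then $g(x_i)-f_a(x_i)=m\lambda a_i$. Multiplying by $a_i$ and summing gives

$$m\lambda\sum_ia_i^2=\langle g,f_a\rangle_K-\|f_a\|_K^2\le\tfrac14\|g\|_K^2.$$

By the Cauchy–Schwarz inequality,

$$\frac1m\sum_i|g(x_i)-f_a(x_i)|+\lambda\sum_i|a_i|=2\lambda\sum_i|a_i|\le\sqrt\lambda\,\|g\|_K.$$

Now use $f_0+f_a$ as a competitor in (1.1). □

We shall make two choices of $f_0$. The first moves every center to its nearest sample point. Only a weighted average of the displacements matters, so no factor $\log m$ appears.

**Lemma 3.2.** *Assume (2.3), (3.1) and (3.3), and let $t\ge1$. With confidence $1-e^{-t}$ there is $f_0\in\mathcal H_{K,\mathbf z}$ such that*

$$\Omega_{\mathbf z}(f_0)\le C\frac h\mu,\qquad\|f_\mu-f_0\|_K\le C\frac h\mu\Big(\frac tm\Big)^{\omega/2}.$$

**Proof.** If $\omega=0$, take $f_0=0$ and use (2.2) and (2.6). Otherwise let $x(u)$ be a sample point nearest to $u$, and put $f_0=\sum_jb_jK_{x(u_j)}$. The first bound follows from (2.6).

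Let $T_j=c_\tau m\min\{1,|u_j-x(u_j)|\}^\tau$. By (3.3), $\mathrm{Prob}\{T_j\ge v\}\le e^{-v}$ for all $v>0$. Hence

$$\big(\mathbb E\,T_j^{t\omega/2}\big)^{1/t}\le\Gamma(1+t\omega/2)^{1/t}\le Ct^{\omega/2}.$$

By (3.1) and $\|K_u\|_K\le\sqrt\kappa$,

$$\|f_\mu-f_0\|_K\le Cm^{-\omega/2}\sum_j|b_j|\,T_j^{\omega/2}.$$

By Minkowski's inequality, the last sum has $L^t$-norm at most $Ct^{\omega/2}h/\mu$. By Markov's inequality, it exceeds $e$ times this bound with probability at most $e^{-t}$. □

The second choice is $f_0=0$. Here (3.3) helps in another way: it prevents a function of small risk from having a high peak.

**Lemma 3.3.** *Under (2.3), (3.1) and (3.3), we have $\|f_\mu\|_\infty\le C\big(1+h\mu^{-1/(1+\omega)}\big)$.*

**Proof.** For $\omega=0$ this follows from (2.2) and (2.6). Let $\omega>0$, and let $H=\|f_\mu\|_\infty=|f_\mu(x_0)|$. For $x\in B(x_0,r)$, (2.2) and (3.1) give

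$$|f_\mu(x)|\ge H-\sqrt{c_\gamma r^\gamma H\|f_\mu\|}\ge\tfrac12H-\tfrac12c_\gamma r^\gamma\|f_\mu\|.$$

By (2.1) and (2.6), $\int(|f_\mu|-\bar M)_+\,d\rho_X\le2c_\beta h$. Averaging over the ball, we obtain for $0<r\le1$

$$H\le C\big(1+r^\gamma h/\mu+hr^{-\tau}\big).$$

Take $r=\mu^{1/(\tau+\gamma)}$. □

**Theorem 3.1.** *Assume (2.3), (3.1) and (3.3). If $0<\vartheta\le\theta$ and $t\ge1$, then with confidence $1-e^{-t}$,*

$$P\le Ct^{\omega/2}h.$$

**Proof.** Since $\vartheta\le\theta$, (2.4) and (2.5) give $\lambda\le m^{-\psi(\sigma)}$.

Suppose first that $\sigma\le1+\omega$. Then $\psi(\sigma)=\max\{\sigma,2\sigma-\omega\}$, so $\lambda\le\min\{\mu,\mu^2m^\omega\}$. Lemmas 3.1 and 3.2 yield

$$P\le C\frac h\mu\Big(\lambda+\sqrt\lambda\,(t/m)^{\omega/2}\Big)\le Ct^{\omega/2}h.$$

Suppose next that $\sigma>1+\omega$. Then $h\mu^{-1/(1+\omega)}\ge hm\ge1$. By (2.2), (2.6) and Lemma 3.3,

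$$\|f_\mu\|_K^2\le Ch^2\mu^{-1-1/(1+\omega)}=Ch^2m^{\psi(\sigma)}\le Ch^2/\lambda.$$

Lemma 3.1 with $f_0=0$ gives $P\le Ch$. □

## 4. Sample error

Two more assumptions from [11] enter here. Let $\mathcal N(X,r)$ be the least number of balls of radius $r$ that cover $X$. We assume that, for some $\alpha>0$,

$$\mathcal N(X,r)\le c_\alpha r^{-\alpha},\qquad\forall\,0<r\le1,\tag{4.1}$$

and that, for some $s\in[0,1]$,

$$\mathbb E\{V(y,f(x))-V(y,f^*(x))\}^2\le c_s\{\mathcal E(f)-\mathcal E(f^*)\}^s\quad\text{whenever }\|f\|_\infty\le\bar M.\tag{4.2}$$

A packing argument shows that (3.3) implies (4.1) with exponent $\tau$. So one may always take $\alpha\le\min\{n,\tau\}$.

We begin with $S_2$, which we split as in [11].

**Proposition 4.1.** *Assume (2.3), (3.1), (3.3) and (4.2), and let $t\ge1$. With confidence $1-2e^{-t}$,*

$$S_2\le\begin{cases}Cth,&\text{if }\vartheta\le\beta(1+\omega),\\Ce^th,&\text{otherwise.}\end{cases}$$

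**Proof.** By (2.1), $S_2=\mathbb E_{\mathbf z}\xi_1+\mathbb E_{\mathbf z}\xi_2$ with $\xi_1=(|f_\mu|-\bar M)_+$ and $\xi_2=g_{f_\mu}$. By (2.6), both expectations lie in $[0,2c_\beta h]$.

We have $|\xi_2|\le2\bar M$ and $\mathbb E\xi_2^2\le Ch^s$. Bernstein's inequality and $1/m\le h^{2-s}\le h$ give, with confidence $1-e^{-t}$,

$$\mathbb E_{\mathbf z}\xi_2\le C\big(h+\sqrt{h^st/m}+t/m\big)\le Cth.$$

If $\sigma\le1+\omega$, Lemma 3.3 gives $0\le\xi_1\le Chm$, and so $\mathbb E\xi_1^2\le Ch^2m$. Bernstein's inequality then gives $\mathbb E_{\mathbf z}\xi_1\le Cth$ with confidence $1-e^{-t}$. In the other case we apply Markov's inequality to $\mathbb E_{\mathbf z}\xi_1$. □

For $S_1$ we need the capacity of $\mathcal B_1$. Write $\mathcal N_\infty$ and $\mathcal N_K$ for covering numbers in $\|\cdot\|_\infty$ and $\|\cdot\|_K$. We use two known results.

**(A)** (Carl [2]; see also [14, Theorem 2.6.9].) Let $T$ be a bounded subset of a Hilbert space with $\mathcal N(T,r)\le cr^{-d}$ for $0<r\le1$. Then its closed absolutely convex hull $\widehat T$ satisfies $\log\mathcal N(\widehat T,r)\le c'r^{-2d/(d+2)}$ for all $r>0$. Here $c'$ depends only on $c$, $d$ and the bound on $T$.

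**(B)** (Artstein, Milman and Szarek [1].) There are universal constants $a,a'$ such that $\log N(Q,aA^\circ)\le a'\log N(A,Q)$ for every symmetric convex body $A$ in a Euclidean space with unit ball $Q$. Here $A^\circ$ is the polar of $A$, and $N(A_1,A_2)$ is the least number of translates of $A_2$ that cover $A_1$.

Passing from convex hulls to operators into $C(X)$ by duality is a standard method; see [3].

**Lemma 4.1.** *Under (3.1) and (4.1), $\log\mathcal N_\infty(\mathcal B_1,r)\le Cr^{-p}$ for all $r>0$.*

**Proof.** The set $T=\{K_u:u\in X\}$ satisfies the hypothesis of (A) with $d=2\alpha/\gamma$, and $\mathcal B_1\subset\widehat T$. Since $2d/(d+2)=2p$,

$$\log\mathcal N_K(\mathcal B_1,r)\le Cr^{-2p}.\tag{4.3}$$

Let $Q_K$ be the unit ball of $\mathcal H_K$. Choose a finite set $U\subset X$ such that $\{K_u:u\in U\}$ is an $r$-net of $T$. Let $E$ be the span of this net, $A$ its absolutely convex hull, and $Q=Q_K\cap E$. The polar of $A$ in $E$ is $A^\circ=\{f\in E:\max_U|f|\le1\}$.

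Projecting a cover of $\mathcal B_1$ onto $E$ shows that $\log N(A,rQ)\le Cr^{-2p}$. By (B), applied to $A/r$, the ball $Q$ is covered by $\exp(Cr^{-2p})$ translates of $arA^\circ$.

Orthogonal projection onto $E$ preserves values on $U$. So if the projections of $f,f'\in Q_K$ lie in the same translate, then $\max_U|f-f'|\le2ar$, and hence $\|f-f'\|_\infty\le2ar+2r$. This proves

$$\log\mathcal N_\infty(Q_K,r)\le Cr^{-2p}.\tag{4.4}$$

Finally, $\mathcal N_\infty(\mathcal B_1,r)\le\mathcal N_K(\mathcal B_1,\sqrt r)\,\mathcal N_\infty(Q_K,\sqrt r)$. The lemma follows from (4.3) and (4.4). □

For $\alpha=n$ and $\gamma\le1$, the exponent obtained in [6] is $2n/(n+2\gamma)$. It applies to general kernels, in the weaker empirical metric. Positive semidefiniteness is what gives us the smaller exponent $n/(n+\gamma)$.

The next two statements follow by the usual chaining and peeling arguments (see [9,14]).

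**Lemma 4.2.** *Assume (3.1), (4.1) and (4.2). Let $R,v>0$ and $t\ge1$ satisfy $R^p\le mv^{p+q}$ and $t\le mv^{2-s}$. With confidence $1-e^{-t}$,*

$$(\mathbb E-\mathbb E_{\mathbf z})g_f\le\tfrac12\mathbb Eg_f+Cv,\qquad\forall f\in\mathcal B_R.$$

**Proof.** As $|g_f|\le2\bar M$, we may assume $v\le1$. Let $\mathcal G=\{g_f:f\in\mathcal B_R\}$ and $r_k=2^{-k}v^{s/2}$ for $k\ge0$. The map $f\mapsto g_f$ is $1$-Lipschitz in the uniform norm. By Lemma 4.1, $\mathcal G$ contains a uniform $r_k$-net $\mathcal G_k$ with

$$\log|\mathcal G_k|\le C(R/r_k)^p\le C2^{kp}mv^{2-s}.$$

For $g\in\mathcal G$ let $g^{(k)}$ be a nearest element of $\mathcal G_k$. Then $g=g^{(0)}+\sum_{k\ge1}(g^{(k)}-g^{(k-1)})$ uniformly, and the $k$th difference is bounded by $3r_k$.

Apply Hoeffding's inequality and a union bound over at most $|\mathcal G_k||\mathcal G_{k-1}|$ differences. Outside an event of probability $2^{-k-1}e^{-t}$, all $g$ satisfy

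$$(\mathbb E-\mathbb E_{\mathbf z})(g^{(k)}-g^{(k-1)})\le Cr_k\sqrt{2^{kp}v^{2-s}+(t+k)/m}\le Cv\,2^{-k}\sqrt{2^{kp}+k}.$$

These bounds sum over $k\ge1$ to at most $Cv$.

By (4.2), $\mathbb E(g^{(0)})^2\le2c_s(\mathbb Eg)^s+2v^s$. Apply Bernstein's inequality and a union bound over $\mathcal G_0$. Outside an event of probability $e^{-t}/2$, all $g$ satisfy

$$(\mathbb E-\mathbb E_{\mathbf z})g^{(0)}\le C\Big(\sqrt{v^{2-s}\,\mathbb E(g^{(0)})^2}+v^{2-s}\Big)\le C\big((\mathbb Eg)^{s/2}v^{1-s/2}+v\big).$$

By Young's inequality this is at most $\frac12\mathbb Eg+Cv$. □

**Proposition 4.2.** *Assume (3.1), (4.1) and (4.2), and let $t\ge1$. With confidence $1-e^{-t}$,*

$$(\mathbb E-\mathbb E_{\mathbf z})g_f\le\tfrac12\mathbb Eg_f+\lambda\|f\|+Cth,\qquad\forall f\in\mathcal H.$$

**Proof.** For $j\ge0$ put

$$R_j=2^jh/\lambda,\qquad t_j=t+j+1,\qquad v_j=\big(2^{jp/(p+q)}+t_j\big)h.$$

Since $\lambda^{-p}=mh^q$ and $mh^{2-s}\ge1$, Lemma 4.2 applies to each triple $(R_j,v_j,t_j)$. The exceptional probabilities sum to less than $e^{-t}$.

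Given $f$, take the least $j$ with $\|f\|\le R_j$. Then $2^{j-1}h\le h+\lambda\|f\|$. As $p/(p+q)<1$, we have $Cv_j\le2^{j-1}h+C'th$ with $C'$ independent of $j$. This gives the claim. □

## 5. Learning rates

**Theorem 5.1.** *Assume (2.3), (3.1), (3.3), (4.1) and (4.2), with $0<\tau\le\infty$. Let $\theta$ be given by (1.2), let $0<\vartheta\le\theta$, and take $\lambda=m^{-(1-q\vartheta)/p}$. For every $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\le\begin{cases}C\big(\log\frac4\delta\big)^{\max\{1,\omega/2\}}\,m^{-\vartheta},&\text{if }\vartheta\le\beta(1+\omega),\\[1mm]C\delta^{-1}m^{-\vartheta},&\text{otherwise,}\end{cases}\tag{5.1}$$

*where $C$ does not depend on $m$ or $\delta$. In particular the rate $m^{-\theta}$ is attained. In regimes I and II it is attained with the first bound.*

**Proof.** Take $t=\log(4/\delta)$. With confidence $1-4e^{-t}$, the conclusions of Theorem 3.1 and of Propositions 4.1 and 4.2 all hold. Insert Proposition 4.2 into Proposition 2.1. The terms $\lambda\|f_{\mathbf z,\lambda}\|$ cancel, leaving

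$$\tfrac12\{\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\}\le S_2+P+Cth.$$

The bounds on $S_2$ and $P$ give (5.1). □

**Remark 5.1.** Put $d=\alpha/\gamma$. Since $q<3-s+d$ and $2p<d+1$,

$$\theta_0\le\frac{\beta}{(3-s+d)\beta+d+1}<\min\Big\{\frac\beta{q\beta+2p},\ \beta\Big\}.$$

So the first bound in (5.1) improves the exponent of [11, Theorem 5.1] for all parameters, even if condition $L_\tau$ is dropped. Regime III requires $p(2+\omega)<1$. It therefore occurs only when $\alpha<\gamma$ and $\alpha<\tau$.

Outside regime I, the gap between $\theta$ and $\theta_*$ comes entirely from the position of the centers.

**Corollary 5.1.** *Under the same assumptions, let $\lambda=m^{-\theta_*/\beta}$, and let $U\subset X$ be a finite $\lambda^{2/\gamma}$-net of $X$. If the centers $x_i$ in Definition 1.1 are replaced by the points of $U$, the resulting estimator satisfies (5.1) with $\vartheta=\theta_*$.*

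**Proof.** For $\vartheta=\theta_*$, (2.5) gives $\lambda=\mu$. Moving the centers of $f_\mu$ to $U$ changes $f_\mu$ by at most $\sqrt{\kappa c_\gamma}\,\lambda\sum_j|b_j|\le Ch$ in the uniform norm. The penalty of the new function is at most $\lambda\sum_j|b_j|\le Ch$. Hence the hypothesis error is at most $Ch$, and the rest of the proof of Theorem 5.1 is unchanged. □

## 6. Lower bounds

In this section $0\le\varepsilon<M$; for $\varepsilon\ge M$ the zero function has no loss. We fix arbitrary exponents

$$0<\alpha\le\min\{n,\tau\},\qquad\tau<\infty,\qquad0<\gamma\le2,\qquad0<\beta\le1,\qquad0\le s\le1.$$

A triple $(X,K,\rho)$ is called *admissible* if it satisfies (2.3), (3.2), (3.3), (4.1) and (4.2). Constants now depend only on $n,M,\varepsilon$ and the exponents.

Let $0<\vartheta\le\theta_*$, and let $h,\sigma,\mu$ be as in (2.5). Since $\lambda$ will now vary, we write $\lambda_*=(mh^q)^{-1/p}$. For an amplitude $0<\zeta\le\zeta_0:=\min\{1,M-\varepsilon\}$, put

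$$\eta=h^{1-s/2},\qquad b=\zeta h^{s/2}.$$

We take $m$ so large that $\eta\le1/3$. As $m\eta^2\ge1$, there is $N=2^{nk}$, with $k\ge0$ an integer, such that $m\eta^2\le N<2^nm\eta^2$. We shall use

$$\eta b=\zeta h,\qquad\lambda_*=\eta\,(m\eta^2)^{-1/p},\qquad\gamma/\alpha=1/p-1.\tag{6.1}$$

**Lemma 6.1.** *There is an $N^{-1/\alpha}$-separated set $W\subset[0,1]^n$ of $N$ points with the following properties for all $0<r\le1$. It satisfies $\mathcal N(W,r)\le Cr^{-\alpha}$, and every ball of radius $r$ centered in $W$ contains at least $cr^\alpha N$ of its points.*

**Proof.** Let $\varrho=2^{-n/\alpha}\le1/2$ and $W=\{\sum_{l=1}^k\varrho^le_l:e_l\in\{0,1\}^n\}$. Two points whose digits first differ at place $l$ are at distance at least $\varrho^l-\sum_{l<i\le k}\varrho^i\ge\varrho^k=N^{-1/\alpha}$.

Fixing the first $l\le k$ digits divides $W$ into $\varrho^{-l\alpha}$ cells of equal size and of diameter at most $\sqrt n\varrho^l$. For $l=k$ the cells are single points. Use the least $l\le k$ with $\sqrt n\varrho^l<r$, or $l=k$ if there is none. □

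We need two kinds of conditional distribution. Let $\Lambda_c$, for $0\le c\le\zeta_0$, put mass $1/2$ on each of $c\pm\varepsilon$. Let $\Lambda^-$ put mass $(1+\eta)/2$ on $-\varepsilon$ and $(1-\eta)/2$ on $b+\varepsilon$, and let $\Lambda^+$ interchange these two masses.

**Lemma 6.2.** *For each of these laws, let $t^*$ minimize the mean loss, and let $e(t)$ be the excess mean loss of the prediction $t$.*

*(a) For $\Lambda_c$ we have $t^*=c$ and $\frac12|t-c|\le e(t)\le|t-c|$.*

*(b) For $\Lambda^-$ and $\Lambda^+$ we have $t^*=0$ and $t^*=b$ respectively. Moreover $e(t)\ge\eta|t-t^*|$, with equality on $[0,b]$.*

*(c) If all conditional distributions of $\rho$ are of these kinds, then (4.2) holds with $c_s\le C$.*

**Proof.** For $\Lambda_c$ the mean loss is $\frac12|t-c|+\frac12(|t-c|-2\varepsilon)_+$, which gives (a).

For $\Lambda^-$ we have $e(t)=\eta t$ on $[0,b]$, $e(t)\ge|t|/3$ for $t<0$, and $e(t)\ge\eta b+(t-b)/2$ for $t>b$. The reflection $t\mapsto b-t$ handles $\Lambda^+$. This proves (b).

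Let $\Delta=|t-t^*|\le2\bar M$. For $\Lambda_c$, and for $\Lambda^\pm$ when $\Delta\ge2b$, we have $e(t)\ge\Delta/4$. For $\Lambda^\pm$ when $\Delta<2b$,

$$\Delta^2\le(2b)^{2-s}\eta^{-s}e(t)^s=(2\zeta)^{2-s}e(t)^s.$$

Thus $\Delta^2\le Ce(t)^s$ in all cases. Part (c) follows from the Lipschitz property of $V$ and Jensen's inequality. □

The next example has a noisy part, which is overfitted when $\lambda$ is small, and a signal, which is lost when $\lambda$ is large.

**Proposition 6.1.** *Let either (i) $\vartheta=\theta$, or (ii) $\vartheta=\beta(1+\omega)<\theta$. There are constants $c_0,C,m_0$ such that, for all $m\ge m_0$ and $0<\zeta\le\zeta_0$, some admissible triple has the following properties.*

*(a) The set $X$ lies in $[1,5]\times[0,1]^{n-1}$. The numbers $\kappa,c_\alpha,c'_\gamma,1/c_\tau,c_s$ are at most $C$, and $c_\beta\le C\zeta$.*

*(b) For each sample size $m'\in[m/2,m]$ there is an event on which*

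$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\ge c_0\zeta m^{-\vartheta}\quad\text{for all }\lambda>0\text{ and all minimizers in (1.1).}\tag{6.2}$$

*Its probability is at least $c_0$ in case (i), and at least $\exp(-C\log^2m)$ in case (ii).*

**Proof.** Let $c_0=\frac18\mathrm{Prob}\{G>2^{(n+6)/2}\}\le\frac1{16}$, where $G$ is standard normal.

*Step 1. Construction.* Put

$$w=\min\{m^{-1},\mu^{1/(1+\omega)}\},\quad w_j=2^{-j}w,\quad\nu=1-\beta(1+\omega),\quad C_*=(1-2^{-\omega})^{-1}.$$

When $\sigma>\omega$, these definitions give

$$w^{1+\omega}\le\mu\le w^\omega,\qquad\mu^2w^{-\omega}=m^{-\psi(\sigma)}.\tag{6.3}$$

Define the index set

$$J=\begin{cases}\emptyset,&\sigma\le\omega,\\\{0\},&\sigma>\omega,\ \nu\le0,\\\{0,1,2,\dots\},&\sigma>\omega,\ \nu>0.\end{cases}$$

Let $\mathbf e$ be the first coordinate vector. The compact set $X$ consists of the points

$$o=\mathbf e,\qquad u_j=(1+w_j^{1/\tau})\mathbf e\ \ (j\in J),\qquad v_0=3\mathbf e,\qquad\{v_1,\dots,v_N\}=4\mathbf e+W.$$

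Give mass $c_0w_j/2$ to $u_j$, mass $1/4$ to $v_0$, and mass $1/(2N)$ to each $v_i$ with $i\ge1$. The remaining mass, which is at least $1/8$, goes to $o$.

Let $K(x,u)=\langle\Phi(x),\Phi(u)\rangle$, where $\Phi:X\to l^2$ is defined as follows. We set $\Phi(o)=0$. The vectors $\Phi(u_j)$, $j\in J$, and $\Phi(v_i)$, $i\ge1$, are mutually orthogonal, with

$$K(u_j,u_j)=w_j^\omega,\qquad K(v_i,v_i)=C_*(N/2^n)^{-\gamma/\alpha}.$$

If $J=\emptyset$, then $\Phi(v_0)$ is orthogonal to all these vectors and $K(v_0,v_0)=\mu$. Otherwise

$$\Phi(v_0)=\sum_{j\in J}r_j\Phi(u_j),\qquad r_j=\mu w^{-\omega}2^{-j\nu}.\tag{6.4}$$

Using (6.3) when $J\neq\emptyset$, we obtain in every case

$$K(v_0,u_j)=\mu2^{-j(\nu+\omega)}\le w_j^\omega\quad(j\in J),\qquad K(v_0,v_0)\le C_*m^{-\psi(\sigma)}.\tag{6.5}$$

Set $f^*(v_0)=\zeta h$ and $f^*=0$ elsewhere, except that $f^*(u_0)=\zeta hw^\omega/\mu$ when $J=\{0\}$. In that case $1-\beta\le\beta\omega$, so

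$$hw^\omega/\mu\le m^{\sigma(1-\beta)-\omega}\le m^{\omega(\vartheta-1)}\le1.$$

Thus $0\le f^*\le\zeta$. The conditional distribution is $\Lambda^-$ at $v_1,\dots,v_N$, and $\Lambda_{f^*(x)}$ at every other point $x$. By Lemma 6.2, $f^*$ is the target function and (4.2) holds.

*Step 2. The geometric assumptions.* The points $u_j$ can be covered by $C(1+\log(1/r))$ balls of radius $r\le1$. Together with Lemma 6.1 this gives (4.1).

The ball $B(u_j,r)$ contains $o$ if $r>w_j^{1/\tau}$. Otherwise its mass is at least $c_0w_j/2\ge c_0r^\tau/2$. Together with Lemma 6.1 and $\alpha\le\tau$, this gives (3.3).

For $u\ne o$, let $d_u$ be the distance from $u$ to the rest of $X$. Then $d_{u_j}\ge cw_j^{1/\tau}$, $d_{v_0}\ge1$, and $d_{v_i}\ge N^{-1/\alpha}$. By (6.5), $\kappa\le C$ and $\sup_x|K(x,u)|\le Cd_u^\gamma$. Since $K_o=0$, (3.2) follows. In particular $K$ is a Mercer kernel.

*Step 3. The approximation assumption.* By Lemma 6.2(a) and (6.3), $\mathcal E(0)-\mathcal E(f^*)\le\zeta h$. So $D(\lambda)\le\zeta\lambda^\beta$ for $\lambda\ge\mu$. Let now $\lambda<\mu$.

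If $J=\emptyset$, then $f^*=\zeta\mu^{\beta-1}K_{v_0}$. If $J=\{0\}$, then $f^*=\zeta\mu^{\beta-1}K_{u_0}$. In both cases $D(\lambda)\le\zeta\lambda\mu^{\beta-1}\le\zeta\lambda^\beta$.

If $J$ is infinite, put $\mu_j=\mu2^{-j(1+\omega)}$ and $f_j=\zeta\mu_j^{\beta-1}K_{u_j}$. Since $\nu+\omega=(1-\beta)(1+\omega)$, (6.5) gives $f_j(v_0)=\zeta h$. So $f_j$ differs from $f^*$ only at $u_j$, and

$$\mathcal E(f_j)-\mathcal E(f^*)\le\zeta\mu_j^{\beta-1}w_j^{1+\omega}\le\zeta\mu_j^\beta.$$

Choosing $j$ with $\mu_j\le\lambda<2^{1+\omega}\mu_j$ gives $D(\lambda)\le(1+2^{1+\omega})\zeta\lambda^\beta$. This completes the proof of (a).

*Step 4. Small $\lambda$.* After merging repeated sample points, (1.1) has one coefficient for each sampled point. By orthogonality it splits into separate problems: one for $o$, one for each $v_i$ with $i\ge1$, and one for the group $\{v_0\}\cup\{u_j:j\in J\}$.

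Consider $m''\in[m/4,m]$ independent observations. Let $T_i$ be the number of them equal to $(v_i,b+\varepsilon)$ minus the number equal to $(v_i,-\varepsilon)$. This is a sum of independent identically distributed variables bounded by $1$, and

$$\mathbb ET_i=-\frac{m''\eta}{2N}\ge-\frac1\eta,\qquad\operatorname{Var}T_i\ge\frac{m''}{4N}\ge2^{-n-4}\eta^{-2}.$$

The Berry–Esseen theorem gives $\mathrm{Prob}\{T_i>1/\eta\}\ge8c_0-C\eta\ge4c_0$ for $m\ge m_0$. Let $F$ be the event that $T_i>1/\eta$ for at least $2c_0N$ indices. The fraction of such indices lies in $[0,1]$ and has mean at least $4c_0$. Hence $\mathrm{Prob}(F)\ge2c_0$.

Suppose that the counts of the whole sample satisfy $F$, and that $\lambda\le C_*\lambda_*$. By (6.1), $K(v_i,v_i)\ge C_*m\eta\lambda_*$. For an index with $T_i>1/\eta$, the objective at $v_i$ is a convex function of $f(v_i)$ whose slope on $(0,b)$ is

$$-\frac{T_i}{m'}+\frac\lambda{K(v_i,v_i)}<0.$$

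So every minimizer has $\pi(f_{\mathbf z,\lambda})(v_i)\ge b$. By Lemma 6.2(b), the excess risk is at least $2c_0N\cdot\eta b/(2N)=c_0\zeta h$.

It remains to treat $\lambda>C_*\lambda_*$. It suffices to show that $f_{\mathbf z,\lambda}(v_0)=0$, because the excess risk is then at least $\zeta h/8$.

*Step 5. Large $\lambda$ in case (i).* By (2.4), $\lambda_*=m^{-\psi(\sigma)}$. So $\lambda>K(v_0,v_0)$ by (6.5). The points $u_j$ have total mass at most $c_0/m$. Hence, with probability at least $c_0$, the event $F$ holds and no $u_j$ is sampled.

The only possible center in the group is then $v_0$. A coefficient $a\ne0$ at $v_0$ lowers the empirical risk by at most $|a|K(v_0,v_0)$ and costs $\lambda|a|$. Therefore $f_{\mathbf z,\lambda}(v_0)=0$.

*Step 6. Large $\lambda$ in case (ii).* Here $\sigma=1+\omega$ and $\nu=1-\vartheta>0$. So $J$ is infinite, $w=1/m$, and $r_j=2^{-j\nu}/m\le1/m'$. Since $\lambda_*\ge m^{-1/p}$, there is an integer $l\le C\log m$ with $\kappa\sum_{j\ge l}r_j\le\lambda_*$.

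Consider the event that the first $2l$ observations are $(u_j,\varepsilon),(u_j,-\varepsilon)$ for $j=0,\dots,l-1$, and that the other $m'-2l\ge m/4$ observations satisfy $F$. Its probability is at least

$$2c_0\prod_{j<l}(c_0w_j/4)^2\ge\exp(-C\log^2m).$$

The first $2l$ observations do not affect the counts $T_i$, so Step 4 applies on this event.

Let $f$ be an expansion over the sampled points of the group, with coefficient vector $a$. By (6.4),

$$|f(v_0)|=\Big|\sum_jr_jf(u_j)\Big|\le\frac1{m'}\sum_{j<l}|f(u_j)|+\lambda_*\|a\|_1.$$

Moreover $V(\varepsilon,t)+V(-\varepsilon,t)\ge|t|$ and $V(\pm\varepsilon,0)=0$. So the objective of the group at $a$ exceeds its value at $0$ by at least

$$-|f(v_0)|+\frac1{m'}\sum_{j<l}|f(u_j)|+\lambda\|a\|_1\ge(\lambda-\lambda_*)\|a\|_1.$$

Every minimizer therefore has $a=0$, and $f_{\mathbf z,\lambda}(v_0)=0$. □

Taking $\zeta=\zeta_0$ and $m'=m$ shows that $m^{-\theta}$ is the worst-case order of the excess risk up to a constant factor. The examples for different $m$ can also be combined into a single one.

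**Theorem 6.1.** *Let $(a_m)$ be any positive sequence tending to $0$.*

*(i) There is an admissible triple such that, for infinitely many $m$, with probability at least $c_0/2$,*

$$\inf_{\lambda>0}\{\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\}\ge a_m\,m^{-\theta}.$$

*(ii) In regime III there is an admissible triple such that, for infinitely many $m$, with probability at least $\exp(-C\log^2m)$, the same infimum is at least $a_m\,m^{-\beta(1+\omega)}$.*

**Proof.** Take $\vartheta$ as in the corresponding case of Proposition 6.1. For $k\ge1$ let $\ell_k=10^{-k}$, $\varpi_k=(10^\alpha-1)\ell_k^\alpha$ and $\zeta_k=\zeta_0\ell_k^3$. Note that $\sum_k\varpi_k=1$. Let $(X_k,K_k,\rho_k)$ be the triple of Proposition 6.1 for $\zeta=\zeta_k$ and $m=m_k$, where $m_k$ is chosen below.

Put $X=\{0\}\cup\bigcup_k\ell_kX_k$. On the block $\ell_kX_k$ use the rescaled copy of $\rho_k$ with total mass $\varpi_k$, and set $K(\ell_kx,\ell_ku)=\ell_k^\gamma K_k(x,u)$. Let $K$ vanish between different blocks and at $0$. We check that this triple is admissible for any choice of the $m_k$.

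Block $k$ is at distance at least $\ell_k/2$ from $0$ and from all later blocks, which gives (3.2). The blocks with $\ell_k<r$ are covered by $C$ balls of radius $r$, and the others by $C\sum_k(\ell_k/r)^\alpha$ balls. This gives (4.1). Condition (4.2) follows from Jensen's inequality.

For (3.3), note that block $k$ lies within distance $6\sqrt n\,\ell_k$ of $0$. Let $0<r\le1$. If $x$ is in block $k$ and $r\le12\sqrt n\,\ell_k$, then

$$\rho_X(B(x,r))\ge c\,\ell_k^\alpha(r/\ell_k)^\tau\ge cr^\tau.$$

If $r>12\sqrt n\,\ell_k$, or if $x=0$, the ball contains every block $l$ with $12\sqrt n\,\ell_l<r$. Its mass is then at least $cr^\alpha\ge cr^\tau$.

For (2.3), let $D_k$ be the approximation error of the $k$th triple. Approximate $f^*$ on finitely many blocks, use $0$ on the rest, and let the number of blocks grow. This gives

$$D(\lambda)\le\sum_k\varpi_kD_k\Big(\frac\lambda{\varpi_k\ell_k^\gamma}\Big)\le C\lambda^\beta\sum_k\zeta_k\ell_k^{-\gamma\beta}\le C\lambda^\beta.$$

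Now let $k\ge2$ and $\bar m_k=\lceil3m_k/(4\varpi_k)\rceil\ge m_k$. Choose $m_k\ge\max\{k,m_0\}$ so large that two conditions hold. First, $a_{\bar m_k}\le c_0\varpi_k\zeta_k$. Second, with probability at least $1/2$, a sample of size $\bar m_k$ has $m'\in[m_k/2,m_k]$ points in block $k$.

Given which observations fall in block $k$, they form, after rescaling, an independent sample from $\rho_k$. The restriction of (1.1) to this block is the scheme for $(X_k,K_k)$ on that sample, with parameter $\lambda\bar m_k/(m'\ell_k^\gamma)$. On the event in (6.2), the excess risk is therefore at least

$$c_0\varpi_k\zeta_km_k^{-\vartheta}\ge a_{\bar m_k}\bar m_k^{-\vartheta}$$

for every $\lambda>0$. Proposition 6.1(b) gives the stated probabilities. □

**Remark 6.1.** The infimum in Theorem 6.1 covers every rule for choosing $\lambda$, including rules that use the data or $\rho$. Part (ii) shows that the threshold $\beta(1+\omega)$ in (5.1) is also exact. A bound of the form $C(\log(4/\delta)+\log m)^km^{-\vartheta}$ for all $m$ and $\delta$, with some fixed $k$, can hold for all admissible triples if and only if $\vartheta\le\min\{\theta,\beta(1+\omega)\}$. Letting $\tau\to\infty$ shows that the exponents in Theorem 5.1 cannot be raised for $\tau=\infty$ either. These are worst-case statements, and particular kernels may give faster rates.

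We finish with arbitrary estimators, using Assouad's method [13].

**Theorem 6.2.** *For all large $m$ there are $X$, $K$ and a finite family of distributions, admissible with constants independent of $m$, with the following property. For every estimator $\hat f$ based on $m$ observations, some member of the family satisfies*

$$\mathrm{Prob}\{\mathcal E(\hat f)-\mathcal E(f^*)\ge cm^{-\theta_*}\}\ge c.$$

*Hence the minimax rate at a fixed, sufficiently high confidence is $m^{-\theta_*}$. The scheme (1.1) attains it if and only if $\omega(q\beta+p)\ge1$.*

**Proof.** Take $\vartheta=\theta_*$, so that $\lambda_*=\mu$, and take $\zeta=\zeta_0$. Let $X=W=\{v_1,\dots,v_N\}$ with the uniform marginal, and let $K(v_i,v_j)=N^{-\gamma/\alpha}\delta_{ij}$. For $\iota\in\{-,+\}^N$, let $\rho_\iota$ have conditional distribution $\Lambda^{\iota_i}$ at $v_i$.

Lemmas 6.1 and 6.2 give (3.2), (3.3), (4.1) and (4.2). Testing $D$ with $0$ and with $f^*$, and using (6.1), we obtain

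$$D(\lambda)\le\min\{\eta b,\lambda bN^{1/p}\}\le Ch\min\{1,\lambda/\mu\}\le C\lambda^\beta.$$

If $\iota$ and $\iota'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the two samples is

$$\frac mN\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3m\eta^2}N\le3.$$

By the Bretagnolle–Huber inequality [13, Chapter 2], the two error probabilities of any test between them sum to at least $e^{-3}/2$.

Guess $\iota_i=+$ if $\hat f(v_i)>b/2$, and $\iota_i=-$ otherwise. Averaging over $\iota$ shows that, for some $\iota$, the expected fraction of wrong guesses is at least $e^{-3}/4$. This fraction is then at least $e^{-3}/8$ with probability at least $e^{-3}/8$. By Lemma 6.2(b), each wrong guess adds at least $\eta b/(2N)=\zeta_0h/(2N)$ to the excess risk. This proves the lower bound.

Corollary 5.1 gives the matching upper bound. The last assertion follows from Theorem 5.1 and Proposition 6.1, because $\theta=\theta_*$ exactly in regime I. □
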